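\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ml}{\mathrm{ML}}
\newcommand{\euc}{\mathrm{Euc}}
\newcommand{\tv}{\hat{\bm{t}}}
\newcommand{\xb}{\bar{\bm{x}}}

\title{A Short Proof of the Matched Phantom-Pair Error Formula for Fourier-Curve Constellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Chen, Sun, Poor, and Schotten expressed the matched pairwise error on a Fourier-curve constellation with Gaussian tangent noise as a bivariate Gaussian expectation. Their theorem concerns phantom pairs, whose chord is orthogonal to both tangents. We give a shorter proof of the full theorem. The law of a difference of squares of two centered jointly Gaussian variables depends on only two numbers, so it suffices to compare two $2\times2$ covariance matrices. The same argument reduces the phantom-pair error to a single integral and quantifies the gain over Euclidean decoding. A separate conditioning argument gives a one-dimensional formula for every pair on the curve, and hence matched symbol-error bounds for uniform constellations.
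\end{abstract}

\section{Introduction}
When a transmitter perturbs each point of a curved constellation along its own tangent, the covariance of the received vector carries information about the message. A Euclidean receiver discards this information, while a matched receiver uses it through one squared tangent projection per candidate. A matched comparison of two candidates therefore involves a difference of two correlated Gaussian squares, and its error analysis turns on the law of that difference.

Han, Chen, Sun, Poor, and Schotten~\cite{han2026} studied this problem on the Fourier curve
\begin{equation}
\bm{x}(\theta)=\frac{1}{\sqrt{k}}\bigl(\cos\theta,\sin\theta,\ldots,\cos k\theta,\sin k\theta\bigr)\in\R^{2k}.
\label{eq:curve}
\end{equation}
Their main result~\cite[Thm.~1]{han2026} writes the matched error of a phantom pair as an expectation over two correlated Gaussian variables. Their proof, the only earlier one we know, builds these variables from the channel noise in an auxiliary orthonormal frame. We show that the construction can be omitted. The error probability depends only on the law of the difference of squares, and that law is fixed by the gap between the two variances and the determinant of the covariance matrix.

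The matched metric is an instance of Gaussian detection with unequal covariances~\cite{poor1994}. It has been carried to coded links~\cite{han2026coded} and has relatives in phase-noise channels~\cite{krishnan2013}. Our one tool is the regression step that Gaunt~\cite[proof of Thm.~3.1]{gaunt2019} applies to a product of correlated Gaussian variables; we prove the form we need. Single-integral pairwise errors are familiar from noncoherent signaling~\cite{hochwald2000}, and averaging Craig's formula~\cite{craig1991} is a standard device for fading channels~\cite{simon2005}.

We obtain: (i)~the short proof of the theorem of Han \emph{et al.} (Lemma~\ref{lem:squares} and Theorem~\ref{thm:main}); (ii)~a single integral and a matched-gain bound for phantom pairs (Corollary~\ref{cor:single}); and (iii)~a matched formula for arbitrary pairs on~\eqref{eq:curve}, with symbol-error rate (SER) bounds for uniform constellations (Proposition~\ref{prop:all} and Corollary~\ref{cor:ser}). The proof in~(i) uses neither (ii) nor~(iii).

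\section{Model and metrics}
Fix $k\geqslant1$, $\beta\in[0,1)$, $\sigma_c>0$, and distinct angles $\theta_1,\ldots,\theta_M\in[0,2\pi)$. The curve~\eqref{eq:curve} has constant speed $v_k=\sqrt{(k+1)(2k+1)/6}$. Put
\[
\bm{x}_i=\bm{x}(\theta_i),\qquad
\xb_i=\sqrt{1-\beta}\,\bm{x}_i,\qquad
\tv_i=\bm{x}'(\theta_i)/v_k.
\]
As in~\cite{han2026}, message $i$ produces the observation
\begin{equation}
\bm{Y}=\xb_i+\sqrt{\beta}\,\xi\,\tv_i+\bm{N},
\label{eq:channel}
\end{equation}
where $\xi\sim\mathcal{N}(0,1)$ and $\bm{N}\sim\mathcal{N}(\bm{0},\sigma_c^2\bm{I})$ are independent. Its covariance
\begin{equation}
\bm{\Sigma}_i=\sigma_c^2\bm{I}+\beta\,\tv_i\tv_i^{\top}
\label{eq:cov}
\end{equation}
has eigenvalue $\tau^2:=\beta+\sigma_c^2$ along $\tv_i$ and eigenvalue $\sigma_c^2$ on the orthogonal complement. All the determinants agree, so the matched (maximum-likelihood) receiver minimizes
\begin{equation}
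\Lambda_i=\frac{\|\bm{Y}-\xb_i\|^2}{\sigma_c^2}
-\frac{\beta\bigl(\tv_i^{\top}(\bm{Y}-\xb_i)\bigr)^2}{\sigma_c^2\tau^2}.
\label{eq:metric}
\end{equation}
The Euclidean receiver keeps only the first term.

For $i\neq j$, let $P_{\ml}(i\to j)$ be the probability that $\Lambda_j\leqslant\Lambda_i$ when $i$ is sent, and define $P_{\euc}(i\to j)$ likewise. The standard Gaussian tail function is denoted by $Q$, and equality in law by $\stackrel{d}{=}$.

\section{Phantom-pair formulas}
For a fixed pair $i\neq j$, write $\bm{d}=\bm{x}_i-\bm{x}_j\neq\bm{0}$ and
\begin{equation}
\delta=\|\bm{d}\|,\qquad
\gamma=\tv_i^{\top}\tv_j,\qquad
\eta_e=\frac{\sqrt{1-\beta}\,\delta}{2\sigma_c}.
\label{eq:pair}
\end{equation}

\begin{definition}[Phantom pair~\cite{han2026}]
The pair $(i,j)$ is \emph{phantom} if $\bm{d}^{\top}\tv_i=\bm{d}^{\top}\tv_j=0$.
\end{definition}

\begin{lemma}[Difference of Gaussian squares]\label{lem:squares}
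Let $(X_1,X_2)$ be a centered Gaussian vector with variance gap $g=\Var(X_1)-\Var(X_2)$, and let $D$ be the determinant of its covariance matrix. Then
\begin{equation}
X_1^2-X_2^2\stackrel{d}{=}gG^2+2\sqrt{D}\,GH,
\label{eq:squares}
\end{equation}
where $G,H$ are independent $\mathcal{N}(0,1)$ variables. In particular, this law depends only on $g$ and $D$.
\end{lemma}

\begin{IEEEproof}
The pair $(X_1+X_2,X_1-X_2)$ has covariance $g$ and covariance determinant $4D$. Let $s$ be the standard deviation of its first entry. If $s=0$, then $g=D=0$ and both sides of~\eqref{eq:squares} vanish. Otherwise the centered Gaussian pair
\[
\bigl(sG,\ (gG+2\sqrt{D}\,H)/s\bigr)
\]
has the same first variance, covariance, and determinant, hence the same law. Multiplying the two entries of each pair gives~\eqref{eq:squares}.
\end{IEEEproof}

\begin{theorem}[Matched phantom-pair error {\cite[Thm.~1]{han2026}}]\label{thm:main}
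Let $(i,j)$ be a phantom pair.

\emph{(i) Parallel tangents.} If $|\gamma|=1$, the matched and Euclidean pairwise tests are the same, and $P_{\ml}(i\to j)=Q(\eta_e)$.

\emph{(ii) General tangents.} For any value of $\gamma$,
\begin{equation}
P_{\ml}(i\to j)=\E\bigl[Q(\eta_e+aU^2-bV^2)\bigr].
\label{eq:main}
\end{equation}
Here $U,V$ are jointly Gaussian $\mathcal{N}(0,1)$ variables with correlation
\begin{equation}
\rho_{UV}=\frac{\gamma\sigma_c}{\sqrt{(1-\gamma^2)\beta+\sigma_c^2}},
\label{eq:rho}
\end{equation}
and the coefficients are
\begin{equation}
\begin{gathered}
a=\kappa\bigl((1-\gamma^2)\beta+\sigma_c^2\bigr),\qquad b=\kappa\sigma_c^2,\\
\kappa=\frac{\beta}{2\sigma_c(\beta+\sigma_c^2)\delta\sqrt{1-\beta}}
=\frac{\beta}{4\eta_e\sigma_c^2\tau^2}.
\end{gathered}
\label{eq:ab}
\end{equation}
The difference $a-b=\kappa\beta(1-\gamma^2)$ is nonnegative. It vanishes at $\beta=0$ and is positive if $\beta>0$ and $|\gamma|<1$.
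\end{theorem}

\begin{IEEEproof}
Send message $i$, so that $\bm{R}=\bm{Y}-\xb_i\sim\mathcal{N}(\bm{0},\bm{\Sigma}_i)$, and set
\[
Z=\frac{\bm{d}^{\top}\bm{R}}{\sigma_c\delta},\qquad
A=\sqrt{\kappa}\,\tv_i^{\top}\bm{R},\qquad
C=\sqrt{\kappa}\,\tv_j^{\top}\bm{R}.
\]
Since $\bm{Y}-\xb_j=\bm{R}+\sqrt{1-\beta}\,\bm{d}$ and $\bm{d}\perp\tv_j$, the metric~\eqref{eq:metric} gives
\begin{equation}
\Lambda_j-\Lambda_i=4\eta_e(\eta_e+Z)+4\eta_e(A^2-C^2),
\label{eq:diff}
\end{equation}
where the first summand is the Euclidean metric difference. The vector $\bm{\Sigma}_i\bm{d}=\sigma_c^2\bm{d}$ is orthogonal to both tangents, so $Z$ is $\mathcal{N}(0,1)$ and independent of $(A,C)$. Therefore
\begin{equation}
P_{\ml}(i\to j)=\E\bigl[Q(\eta_e+A^2-C^2)\bigr].
\label{eq:raw}
\end{equation}
If $|\gamma|=1$, then $A^2=C^2$, and \eqref{eq:diff}--\eqref{eq:raw} give~(i).

By~\eqref{eq:cov}, \eqref{eq:rho}, and~\eqref{eq:ab}, the covariance matrices of $(A,C)$ and $(\sqrt{a}\,U,\sqrt{b}\,V)$ are, respectively,
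\[
\kappa\begin{pmatrix}\tau^2&\gamma\tau^2\\ \gamma\tau^2&\gamma^2\beta+\sigma_c^2\end{pmatrix},
\quad
\kappa\begin{pmatrix}(1-\gamma^2)\beta+\sigma_c^2&\gamma\sigma_c^2\\ \gamma\sigma_c^2&\sigma_c^2\end{pmatrix}.
\]
Both have variance gap and determinant
\begin{equation}
g=\kappa\beta(1-\gamma^2),\qquad D=\kappa^2\sigma_c^2\tau^2(1-\gamma^2).
\label{eq:invariants}
\end{equation}
By Lemma~\ref{lem:squares}, $A^2-C^2\stackrel{d}{=}aU^2-bV^2$, so \eqref{eq:raw} is~\eqref{eq:main}. The claims about $a-b$ are read from~\eqref{eq:ab}.
\end{IEEEproof}

\begin{remark}[Comparison with the original proof]
The expansion~\eqref{eq:diff} and the conditioning that isolates $Z$ also appear in~\cite{han2026}. That proof goes on to orthonormalize the tangents, resolve the noise in the new frame, and introduce two further linear combinations. It then verifies a quadratic identity for them, computes their joint law, and proves their independence from $Z$. Lemma~\ref{lem:squares} and~\eqref{eq:invariants} replace these steps. As nothing is divided by $\sqrt{1-\gamma^2}$, part~(ii) also needs no exclusion of parallel tangents.
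\end{remark}

It is noted in~\cite{han2026} that the inequality $a\geqslant b$ does not alone settle how~\eqref{eq:main} varies. The right side of~\eqref{eq:squares} does settle this, because it is linear in $H$.

\begin{corollary}[Single integral and matched gain]\label{cor:single}
Let $(i,j)$ be a phantom pair, let $G\sim\mathcal{N}(0,1)$, and put
\begin{equation}
\mu=\frac{\beta\sqrt{1-\gamma^2}}{2\sigma_c\tau}.
\label{eq:mu}
\end{equation}
Then $\mu^2=\eta_e(a-b)$ and
\begin{align}
P_{\ml}(i\to j)&=\E\Bigl[Q\Bigl(\sqrt{\eta_e^2+\mu^2G^2}\Bigr)\Bigr]
\label{eq:single}\\
&=\frac1\pi\int_0^{\pi/2}
\frac{e^{-\eta_e^2/(2\sin^2\phi)}}{\sqrt{1+\mu^2/\sin^2\phi}}\,d\phi.
\label{eq:craig}
\end{align}
Hence, at fixed $\eta_e$, the matched error is strictly decreasing in $a-b$, and
\begin{equation}
P_{\ml}(i\to j)\leqslant\frac{P_{\euc}(i\to j)}{\sqrt{1+\mu^2}}.
\label{eq:gain}
\end{equation}
\end{corollary}

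\begin{IEEEproof}
In~\eqref{eq:invariants}, $g=a-b=\mu^2/\eta_e$ and $2\sqrt{D}=\mu/\eta_e$. Thus \eqref{eq:squares} and~\eqref{eq:diff} give
\[
\tfrac14(\Lambda_j-\Lambda_i)\stackrel{d}{=}\eta_e^2+\mu^2G^2+\eta_eZ+\mu GH
\]
with $Z,G,H$ independent. Given $G$, the right side is Gaussian with mean and variance both equal to $\eta_e^2+\mu^2G^2$. This proves~\eqref{eq:single}. Craig's formula~\cite{craig1991},
\[
Q(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\phi)}\,d\phi,\qquad x\geqslant0,
\]
and the identity $\E[e^{-uG^2/2}]=(1+u)^{-1/2}$ for $u\geqslant0$ give~\eqref{eq:craig}. The denominator in~\eqref{eq:craig} is strictly increasing in $\mu$ and is at least $\sqrt{1+\mu^2}$. The last two claims follow, since $P_{\euc}(i\to j)=Q(\eta_e)$ by the first summand of~\eqref{eq:diff}.
\end{IEEEproof}

Without tangent noise, $\mu=0$ and both decoders have pairwise error $Q(\delta/(2\sigma_c))$. For $\beta>0$, the matched decoder is strictly better on every phantom pair with nonparallel tangents.

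\section{Arbitrary pairs and finite-codebook bounds}
The form of~\eqref{eq:single} suggests a test between two opposite means at a random distance. We now show that every pair on the Fourier curve has this structure.

\subsection{Pair geometry and matched error}
Inner products on~\eqref{eq:curve} have the form $\bm{x}(\theta)^{\top}\bm{x}(\varphi)=K(\theta-\varphi)$, where $K(\Delta)=k^{-1}\sum_{\ell=1}^k\cos\ell\Delta$. With $\Delta=\theta_i-\theta_j$, this identity and its derivatives give
\begin{equation}
\begin{gathered}
\delta^2=2-2K(\Delta),\qquad \gamma=-K''(\Delta)/v_k^2,\\
\bm{d}^{\top}\tv_i=\bm{d}^{\top}\tv_j=-K'(\Delta)/v_k.
\end{gathered}
\label{eq:kernel}
\end{equation}
Thus a chord meets both tangent lines at the same angle $\alpha$, with $\cos\alpha=|K'(\Delta)|/(v_k\delta)$. Since $K'(\pi)=0$, antipodal pairs are phantom, as found in~\cite[Thm.~2]{han2026}.

\begin{proposition}[Matched error for arbitrary pairs]\label{prop:all}
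For any pair $i\neq j$ on~\eqref{eq:curve}, define $\mu$ by~\eqref{eq:mu}, and put $p=(1-\gamma)/2$ and $w=\sqrt{\sigma_c^2+\beta p}$. Then, with $G\sim\mathcal{N}(0,1)$,
\begin{equation}
P_{\ml}(i\to j)=\E\Bigl[Q\Bigl(\sqrt{c_0+2c_1G+\mu^2G^2}\Bigr)\Bigr],
\label{eq:all}
\end{equation}
where
\[
c_0=\eta_e^2\Bigl(1-\frac{\beta\cos^2\alpha}{\tau^2}\Bigr),\qquad
c_1=\frac{\eta_e\beta w\sqrt{p}\,\cos\alpha}{\sigma_c\tau^2}.
\]
\end{proposition}

\begin{IEEEproof}
Set
\[
\bm{e}=\frac{\tv_i-\tv_j}{2},\qquad
\bm{f}=\frac{\tv_i+\tv_j}{2},\qquad
\bm{h}=\frac{\xb_i-\xb_j}{2}.
\]
Then $\|\bm{e}\|^2=p$, $\|\bm{f}\|^2=1-p$, $\|\bm{h}\|=\sigma_c\eta_e$, and $\bm{e}\perp\bm{f}$. By~\eqref{eq:kernel}, also $\bm{e}\perp\bm{h}$ and $|\bm{h}^{\top}\bm{f}|=\sigma_c\eta_e\cos\alpha$. After replacing $\xi$ by $-\xi$ under message $j$, the centered observation $\bm{W}=\bm{Y}-(\xb_i+\xb_j)/2$ is
\[
\bm{W}=\sqrt{\beta}\,\xi\,\bm{e}\pm\bigl(\bm{h}+\sqrt{\beta}\,\xi\,\bm{f}\bigr)+\bm{N},
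\]
with the upper sign under $i$ and the lower sign under $j$.

Suppose $p>0$. The coordinate $G=\bm{e}^{\top}\bm{W}/(w\sqrt{p})$ is $\mathcal{N}(0,1)$ under both messages, and its covariance with $\sqrt{\beta}\,\xi$ is $\lambda=\beta\sqrt{p}/w$. Given $G$, the variable $\sqrt{\beta}\,\xi$ is therefore Gaussian with mean $\lambda G$ and variance $\beta-\lambda^2=\beta\sigma_c^2/w^2$. The projection of $\bm{N}$ onto $\bm{e}^{\perp}$ is independent of $(\xi,G)$. Hence, given $G$, the projection $\bm{W}_{\perp}$ of $\bm{W}$ has law $\mathcal{N}(\pm\bm{m},\bm{S})$ on $\bm{e}^{\perp}$, where
\[
\bm{m}=\bm{h}+\lambda G\bm{f},\qquad
\bm{S}=\sigma_c^2\bigl(\bm{I}+\beta\bm{f}\bm{f}^{\top}/w^2\bigr).
\]
The density of $G$ cancels from the likelihood ratio of $i$ to $j$, whose logarithm is thus $2\bm{m}^{\top}\bm{S}^{-1}\bm{W}_{\perp}$. Since $\bm{h}\neq\bm{0}$, we have $\bm{m}\neq\bm{0}$ almost surely. Ties therefore have probability zero, and the conditional error is $Q(\sqrt{\bm{m}^{\top}\bm{S}^{-1}\bm{m}})$.

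From $w^2+\beta(1-p)=\tau^2$ we get
\[
\bm{S}^{-1}=\frac{\bm{I}-\beta\bm{f}\bm{f}^{\top}/\tau^2}{\sigma_c^2},\qquad
\bm{S}^{-1}\bm{f}=\frac{w^2}{\sigma_c^2\tau^2}\,\bm{f}.
\]
Consequently $\bm{h}^{\top}\bm{S}^{-1}\bm{h}=c_0$, $\lambda|\bm{h}^{\top}\bm{S}^{-1}\bm{f}|=c_1$, and $\lambda^2\bm{f}^{\top}\bm{S}^{-1}\bm{f}=\mu^2$. Averaging over the symmetric variable $G$ gives~\eqref{eq:all}.

If $p=0$, then $\bm{e}=\bm{0}$, $w=\sigma_c$, and $c_1=\mu=0$. In this case $\bm{W}$ itself has law $\mathcal{N}(\pm\bm{h},\bm{S})$, and the same computation applies with $\bm{m}=\bm{h}$ and no conditioning.
\end{IEEEproof}

For a phantom pair, $\cos\alpha=0$ and \eqref{eq:all} returns~\eqref{eq:single}.

\subsection{Uniform constellations}
Let $\theta_i=2\pi(i-1)/M$ with $M\geqslant2$. For $1\leqslant q\leqslant M-1$, let $P_{\ml}^{(q)}$ be the value of~\eqref{eq:all} obtained from~\eqref{eq:kernel} at $\Delta=2\pi q/M$.

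\begin{corollary}[Matched SER bounds]\label{cor:ser}
On the uniform constellation, the SER of the matched decoder satisfies
\begin{equation}
\max_{1\leqslant q\leqslant M-1}P_{\ml}^{(q)}\leqslant P_{s,\ml}\leqslant\sum_{q=1}^{M-1}P_{\ml}^{(q)}.
\label{eq:ser}
\end{equation}
\end{corollary}

\begin{IEEEproof}
Each transmitted symbol has one competitor at each offset $q$. Ties have probability zero, so the symbol-error event agrees almost surely with the union of these $M-1$ pairwise events. Their probabilities are $P_{\ml}^{(q)}$ by Proposition~\ref{prop:all}.
\end{IEEEproof}

These bounds are the matched counterpart of the Euclidean bounds in~\cite[Cor.~2]{han2026}.

\section{Conclusion}
On a phantom pair, the matched and Euclidean statistics differ by a difference of two Gaussian squares. The law of this term is determined by a variance gap and a determinant, and computing those two numbers proves the theorem of Han \emph{et al.} in full.

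The same two numbers show that matched decoding divides the phantom-pair error by at least $\sqrt{1+\mu^2}$. For other pairs on the Fourier curve, conditioning on one coordinate gives a one-dimensional formula and the bounds~\eqref{eq:ser}. The exact full-codebook SER depends on the joint law of all comparisons and is not determined here.

\end{document}
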